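# ON THE EXISTENCE OF POINTS OF UNBIASEDNESS FOR ADMISSIBLE MINIMAX ESTIMATORS OF A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be $p$ variate normal with mean $\theta$ and identity covariance matrix, and let $\theta$ be estimated under the loss $|\delta-\theta|^2$. Write $R(\theta)$ for the risk of $\delta$ and $b(\theta)=E_\theta\delta(X)-\theta$ for its bias. The estimator is minimax when $R\le p$ everywhere. Strawderman [11] proved that the bias of a spherically symmetric minimax estimator points at the origin and has length at most $2(p-2)/|\theta|$. Symmetry gives such an estimator a center, and at the center it is unbiased. We ask whether a center exists without symmetry. *Must an admissible minimax estimator be unbiased somewhere?*

Our main result is that it must if $p\le3$, and need not if $p\ge4$. For $p\le2$ this is trivial, since $X$ is then the only minimax estimator. For $p=3$ we prove more. If $\delta$ is admissible and minimax, and the nearest point at which it is unbiased lies at distance $d\ge3$ from $\theta$, then

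$$
(1)\qquad |b(\theta)|^2\le C\,\frac{\log\log d}{\log d},\qquad 3-R(\theta)\le C\,\frac{\log\log d}{\sqrt{\log d}},
$$

with an absolute constant $C$. Both orders are attained. In three dimensions, therefore, such an estimator can save a given amount of risk only within a bounded distance of a point of unbiasedness.

We also determine how far the bias of an admissible minimax estimator can depart from the symmetric pattern when $p\ge3$. The largest number of coordinates that can have nonnegative bias at every $\theta$ is

$$
(2)\qquad k_p=\min\{\lfloor p/2\rfloor-1,\ 2\}.
$$

Strawderman's theorem confines $-\theta\cdot b(\theta)$ to $[0,2(p-2)]$. Without symmetry, the limits of its logarithmic averages along rays fill exactly the interval $[\max(4-p,-1),\,2(p-2)]$.

The closest earlier work is [11]. From it we take the representation of the bias as a gradient and the use of the information inequality, which goes back to Stein [9]. Minimax estimators with several prescribed targets were constructed by George [4] and by Bhagwat, Strawderman and George [1]. Maruyama and Takemura [7] showed, under mild conditions, that symmetric shrinkage estimators which equal $X$ for large $|X|$ are not minimax. We know of no earlier treatment of the present question.

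Section 2 gives the examples for $p\ge4$, and Section 3 the results for general $p$. We prove (1) in Section 4 and its sharpness in Section 5.

## 2. The case of four and higher dimensions

From now on $p\ge3$. Let $\phi_t$ be the $N(0,tI)$ density, $\phi=\phi_1$, and let $B_r$ be the closed ball of radius $r$ about $0$. Let $Q_k$ be the set of points whose first $k$ coordinates are nonnegative and whose other coordinates vanish. The letters $c,C$ denote positive constants which may change from line to line.

The function $\kappa(x)=\min(1,|x|^{2-p})$ is superharmonic, is harmonic off $B_1$, and has a Lipschitz logarithm. We use the minimum principle mostly in the following form. Let $F\ge0$ be continuous and superharmonic. Let $W$ be continuous, harmonic off a compact set $T$, and zero at infinity. If $F\ge W$ on $T$, then $F\ge W$ everywhere.

A generalized Bayes estimator is one of the form

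$$
(3)\qquad \delta(x)=x+\nabla\log m(x),\qquad m=\phi*G<\infty,
$$

with $G$ a nonzero measure. We need two results of Brown [2]. First, every admissible estimator is almost everywhere of this form. Second, when $\nabla\log m$ is bounded, (3) is admissible if and only if

$$
(4)\qquad \inf_j\int|\nabla j|^2\,m\,dx=0,
$$

the infimum being over compactly supported Lipschitz functions equal to $1$ on $B_1$. For bounded $\nabla\log m$ this has two consequences.

(A) *If $\int_{B_r}m\le Cr^2\log r$ for $r\ge2$, then $\delta$ is admissible.* Take $j=1$ on $B_e$ and $j=(1-\log\log|x|/\log\log r)_+$ elsewhere. Summing over dyadic shells shows that the integral in (4) is $O(1/\log\log r)$.

(B) *If $m(x)\ge c(1+|x|)^{-a}$ on $Q_k$, where $1\le k\le p$ and $a<k-2$, then $\delta$ is inadmissible.* Consider the rays $z+r\omega$, $r\ge\frac12$, where $\omega\in Q_k$ is a unit vector, $z\perp Q_k$ and $|z|\le\frac12$. The lower bound on $m$ persists on them because $\log m$ is Lipschitz. Since $\int_{1/2}^\infty r^{a+1-k}dr<\infty$, Schwarz's inequality gives $\int|\partial_rj|^2m\,r^{k-1}dr\ge c$ on each ray. Now integrate over $\omega$ and $z$.

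All our admissible examples come from the following lemma. It realizes Stein's condition that $\sqrt m$ be superharmonic ([10]; see also [3]) by an actual prior.

**LEMMA 1.** *Let $v>0$ have a Lipschitz logarithm, and put $u=\phi_2*v$. Then $u/v$ and $v/u$ are bounded, and $\delta(x)=x+2\nabla u/u$ is generalized Bayes with $m=u^2$. Moreover $\nabla\log m$ is bounded, and*

$$
(5)\qquad p-R(\theta)=-4E_\theta\{\Delta u(X)/u(X)\}.
$$

*In particular, $\delta$ is minimax if $v$ is superharmonic.*

**PROOF.** Since $e^{-C|x-y|}\le v(y)/v(x)\le e^{C|x-y|}$, the function $u$ is comparable to $v$ and each derivative of $u$ is $O(u)$. The identity

$$\phi_2(x-s)\phi_2(x-t)=\phi\big(x-\tfrac12(s+t)\big)\,\phi_4(s-t)$$

shows that $u^2=\phi*g$, where $g(\theta)=E\,v(\theta+Z)v(\theta-Z)$ and $Z\sim N(0,I)$. Formula (5) is Stein's risk identity [10]. ∎

Let $p\ge4$, $k=k_p$ and $q=p-k$. Write $x=(y,z)\in\mathbb R^k\times\mathbb R^q$ and take

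$$v(x)=\int_{Q_k}\kappa(x-t)\,dt,$$

with $k$ dimensional Lebesgue measure. Since $q\ge3$, we have $v\le C(1+|z|)^{2-q}$. The function $v$ inherits superharmonicity and a Lipschitz logarithm from $\kappa$, so the estimator of Lemma 1 is minimax. Also

$$\int_{B_r}m\le Cr^k\int_0^r(1+s)^{3-q}\,ds\le Cr^2\log r,$$

because either $k=1$ and $q\ge3$, or $k=2$ and $q\ge4$. By (A) the estimator is admissible. Finally, $v(y,z)$ is the integral of $\kappa(s,z)$ over $s_1\le y_1,\dots,s_k\le y_k$. Hence $\partial_iv>0$, and so $\partial_iu>0$, for $i\le k$. This proves the following.

**THEOREM 1.** *For $p\ge4$ there is an admissible minimax estimator with $\delta_i(x)>x_i$ for all $x$ and all $i\le k_p$. In particular, it is biased at every $\theta$.*

## 3. The bias of admissible minimax estimators without symmetry

For an estimator (3) define

$$f=\log m,\qquad L(\theta)=E_\theta f(X),\qquad U=e^{L/2}.$$

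**LEMMA 2.** *Let $\delta$ be generalized Bayes and minimax. Then $|\nabla f|$ and $|L-f|$ are bounded by constants depending only on $p$. Further, $b=\nabla L$, $|b|^2\le p$, and*

$$
(6)\qquad 0\le p-R\le-2\Delta L-|\nabla L|^2=-4\Delta U/U.
$$

*Thus $L$ and $U$ are superharmonic.*

**PROOF.** The estimator is the gradient of the convex function $f(x)+\frac12|x|^2$. Hence $z\cdot(\delta(\theta+z)-\theta)\ge z\cdot\nabla f(\theta)$ for all $z$. It follows that $|\delta(\theta+z)-\theta|\ge\frac12|\nabla f(\theta)|$ whenever $z$ makes an angle of at most $\pi/3$ with $\nabla f(\theta)$. This cone has a fixed normal probability, so $c|\nabla f(\theta)|^2\le R(\theta)\le p$.

The bound on $L-f$ and the identity $b=\nabla L$ follow, and $|b|^2\le R\le p$. Finally,

$$R=p+2\operatorname{div}b+E_\theta|\nabla f(X)|^2\ge p+2\Delta L+|\nabla L|^2.\qquad∎$$

Superharmonicity spreads a lower bound on $U$ from a thin set to the whole space, while admissibility limits how large $U$ can be. The next lemma combines these two facts.

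**LEMMA 3.** *Let $\delta$ be admissible and minimax, and let $1\le k\le p-2$. If $L(\theta)\ge-a\log(1+|\theta|)-C$ on $Q_k$, then $a\ge\max(k-2,\ 2k+2-p)$.*

**PROOF.** By Lemma 2, $m\ge cU^2$, so (B) gives $a\ge k-2$.

For $r\ge2$ let $W(x)$ be the integral of $\kappa(x-t)$ over the cube $[r,2r]^k\subset Q_k$. Since $k\le p-2$, we have $W\le C\log r$ everywhere. The function $W$ is harmonic off the unit neighborhood of the cube, and on that neighborhood $U\ge cr^{-a/2}$. By the minimum principle, $U\ge cr^{-a/2}W/\log r$ everywhere. When $|x|=r$ we have $W(x)\ge cr^{k+2-p}$, and hence

$$m(x)\ge c\,r^{-(a+2p-2k-4)}(\log r)^{-2}.$$

Now (B), applied to $Q_p$, gives $a+2p-2k-4\ge p-2$. ∎

Suppose that $b_1,\dots,b_k\ge0$ everywhere, with $k=k_p+1$. Then $k\le p-2$ and $L\ge L(0)$ on $Q_k$. Lemma 3 with $a=0$ gives $k\le k_p$, a contradiction. Together with Theorem 1, this yields the following.

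**THEOREM 2.** *For $p\ge3$, an admissible minimax estimator has at most $k_p$ coordinates whose bias is nonnegative for all $\theta$. This number is attained.*

We turn to the radial bias $\psi(\theta)=-\theta\cdot b(\theta)$. Suppose that $\delta$ is admissible and minimax, and that for some unit vector $\omega$ the limit

$$
(7)\qquad a=\lim_{r\to\infty}\frac1{\log r}\int_1^r\psi(t\omega)\,\frac{dt}t=-\lim_{r\to\infty}\frac{L(r\omega)}{\log r}
$$

exists. By rotation we may take $\omega$ to be the first coordinate vector $e_1$. The minimum principle gives $U\ge c\kappa$, so $a\le2(p-2)$. Lemma 3 with $k=1$, applied to every number larger than $a$, gives $a\ge a_p$, where $a_p=\max(4-p,-1)$.

Conversely, let $a_p\le a\le2(p-2)$ and apply Lemma 1 to the superharmonic function

$$v(x)=\int_1^\infty t^{-a/2}\kappa(x-te_1)\,dt.$$

For $|x|=r\ge2$ put $J(x)=\int_{r/2}^{2r}\kappa(x-te_1)\,dt$, so that $J\ge cr^{3-p}$. Splitting the integral for $v$ at $r/2$ and $2r$, we get

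$$
(8)\qquad c\,r^{-a/2}J(x)\le v(x)\le Cr^{-a/2}J(x)+Cr^{2-p}\int_1^rt^{-a/2}\,dt.
$$

Since $a\le2(p-2)$, the last term is $O(r^{-a/2}\log r)$. Also $c\le J(re_1)\le C\log r$. As $L=2\log v+O(1)$, the limit (7) equals $a$.

It remains to verify the condition in (A). Because $v$ decreases in $a$, it suffices to do so for $a=a_p$. Then $a\le1$, and the last term of (8) is absorbed by the one before it. Write $x=(x_1,z)$. We have $J\le C\log(2r/|z|)$ for $p=3$, and $J\le C(1+|z|)^{3-p}$ for $p\ge4$. The integral of $v^2$ over $r\le|x|\le2r$ is therefore $O(r^2\log r)$ for $p=5$ and $O(r^2)$ otherwise. So (A) applies, and we have proved the following.

**THEOREM 3.** *For $p\ge3$, the numbers that occur as the limit (7), for some admissible minimax estimator and some ray, are exactly those with $\max(4-p,-1)\le a\le2(p-2)$.*

In this averaged sense, an outward bias of order $1/|\theta|$ is possible exactly when $p\ge5$.

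## 4. The existence of points of unbiasedness in three dimensions

In this section and the next, $p=3$ and constants are absolute unless marked otherwise.

If the bias has no zero in a large ball, then every concentric sphere inside it carries a point where $L$ is at least as large as at the center. We show that this forces $L$ to be nearly flat at the center.

The first lemma adapts the idea of Beurling's projection theorem; see Øksendal [8] and Kesten [5]. The order $(\log N)^{-1/2}$ to which it leads is known for the escape of a three dimensional random walk from the end of a segment (Lawler [6], Chapter 2).

**LEMMA 4.** *Let $N\ge4$, and let $y_2,\dots,y_N$ be points with $|y_j|=j$. Put*

$$V(x)=\sum_{j=2}^N\frac{\kappa(x-y_j)}{\sqrt{\log j}},\qquad\Lambda=2\sqrt{\log N}.$$

*Then $V$ has Lipschitz constant at most $C$, $V\le\Lambda+C$ everywhere, and $V(0)\ge\Lambda-C$. If $y_j=je_1$ for all $j$, then $V(re_1)\ge\Lambda-C$ for $0\le r\le N/2$.*

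**PROOF.** Let $r=|x|$. Since $|x-y_j|\ge|r-j|$, we have $|\nabla V|\le C\sum_j\min(1,|r-j|^{-2})\le C$ almost everywhere, and

$$V(x)\le F(r)=\sum_{j=2}^N(\log j)^{-1/2}\min(1,|r-j|^{-1}).$$

Equality holds at $x=0$, and at $x=re_1$ when $y_j=je_1$. Comparison with an integral gives $F(r)=\Lambda+O(1)$ for $r\le4$.

Let $4\le r\le N/2$. The terms with $j<r/2$ contribute $O(1)$. Those with $r/2\le j\le2r$ contribute

$$(\log r)^{-1/2}\{1+O(1/\log r)\}\{2\log r+O(1)\}=2\sqrt{\log r}+O(1).$$

For $j>2r$ we have $1/(j-r)=1/j+O(r/j^2)$, so these terms contribute $\Lambda-2\sqrt{\log r}+O(1)$. Thus $F(r)=\Lambda+O(1)$.

For $N/2<r\le N$ the third group is absent and the second is incomplete, so $F\le\Lambda+C$. Beyond $N$ the function $F$ is nonincreasing. ∎

The second lemma is an inequality of Bernstein's type. It uses the fact that $L=\phi*f$ has very little content at high frequencies.

**LEMMA 5.** *Let $\delta$ be generalized Bayes and minimax, $K\ge1$ and $\varepsilon\ge e^{-K^2/4}$. Suppose that for some $z$ and all $x$,*

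$$U(x)\ge U(z)\{1-\varepsilon(1+K|x-z|)\}.$$

*Then for $|y-z|\le1/K$,*

$$|L(y)-L(z)|\le C\varepsilon,\qquad|\nabla L(y)|\le CK\varepsilon,\qquad|\Delta L(y)|\le CK^2\varepsilon.$$

**PROOF.** Put $\ell=L-L(z)$ and $s=1+K|x-z|$. If $\varepsilon s\le\frac12$, then $\ell(x)\ge2\log(1-\varepsilon s)\ge-4\varepsilon s$. Otherwise $\ell(x)\ge-\sqrt3\,|x-z|\ge-2s\ge-4\varepsilon s^2$. So $\ell\ge-4\varepsilon s^2$ everywhere. Since $\ell$ is superharmonic, its mean over a sphere about $z$ is at most $0$. The mean of $|\ell|$ over that sphere is therefore at most $8\varepsilon s^2$.

Fix a Schwartz function $\chi$ whose Fourier transform is $1$ on $B_1$. Put $\chi_K(x)=K^3\chi(Kx)$ and $r_K=\phi-\chi_K*\phi$. Then

$$
(9)\qquad\ell=\chi_K*\ell+r_K*(f-L(z)).
$$

Let $D$ be a partial derivative of order $i\le2$. For $|y-z|\le1/K$ we have $|D\chi_K(y-x)|\le CK^{3+i}s^{-6}$, whence

$$|D(\chi_K*\ell)(y)|\le CK^{3+i}\varepsilon\int s^{-4}\,dx\le CK^i\varepsilon.$$

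The Fourier transform of $r_K$ is $\{1-\hat\chi(\xi/K)\}e^{-|\xi|^2/2}$, which vanishes on $B_K$. Each Schwartz seminorm of $r_K$ is thus $O(e^{-K^2/4})$. By Lemma 2, $|f(x)-L(z)|\le C(1+|x-z|)$. So $D$ applied to the second term of (9) is $O(\varepsilon)$ at $y$. ∎

Now let $\delta$ be generalized Bayes and minimax. Suppose that $b$ has no zero at distance less than $d$ from $\theta$, where $d$ exceeds a large absolute constant. Translating $G$ and multiplying it by a constant, we may assume that $\theta=0$ and $L(0)=0$. Put

$$\varepsilon=(\log d)^{-1/2},\qquad K^2=2\log\log d,\qquad N=\lfloor Kd\rfloor,$$

so that $\varepsilon=e^{-K^2/4}$.

For $2\le j\le N$, the maximum of $L$ over $B_{j/K}$ cannot be interior, since $\nabla L=b$. Hence there are points $x_j$ with

$$
(10)\qquad|x_j|=j/K,\qquad L(x_j)\ge0.
$$

Form $V$ from the points $y_j=Kx_j$, and let $W(x)=V(Kx)$. This function is harmonic off the union $T$ of the closed balls of radius $1/K$ about the $x_j$. Let $\alpha$ be the minimum of $U/W$ over $T$, attained at $z$. By the minimum principle,

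$$
(11)\qquad U\ge\alpha W\ \text{ everywhere},\qquad U(z)=\alpha W(z).
$$

At the origin this gives $\alpha\le1/(\Lambda-C)\le C\varepsilon$.

We apply Lemma 5 first at $z$. This point is within $1/K$ of some $x_j$, so $U(z)\ge c$ by (10) and Lemma 2. From (11) and Lemma 4,

$$U(x)\ge U(z)-C\alpha K|x-z|\ge U(z)\{1-C\varepsilon K|x-z|\}.$$

Lemma 5 gives $L(z)\ge L(x_j)-C\varepsilon$, and therefore $U(z)\ge1-C\varepsilon$.

We apply it next at the origin. By Lemma 4, $W(x)\ge W(0)-CK|x|\ge W(z)-C(1+K|x|)$. So (11) gives

$$U(x)\ge U(z)-C\alpha(1+K|x|)\ge1-C\varepsilon(1+K|x|).$$

Since $U(0)=1$, Lemma 5 and (6) yield

$$|b(0)|\le CK\varepsilon,\qquad3-R(0)\le-2\Delta L(0)\le CK^2\varepsilon.$$

These are the inequalities (1). Their left sides never exceed $3$, so after enlarging $C$ they hold for all $d\ge3$. If $b$ had no zero at all, we could let $d\to\infty$ and obtain $b(\theta)=0$, which is absurd. This establishes the main result.

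**THEOREM 4.** *Let $p=3$. Every generalized Bayes minimax estimator, and hence every admissible minimax estimator, is unbiased at some point. If the nearest such point is at distance $d\ge3$ from $\theta$, then (1) holds with an absolute constant $C$.*

## 5. The sharpness of the bounds in three dimensions

The preceding proof suggests making $U$ resemble the potential of a rod of thickness $1/K$, with $\theta$ at its tip. We first collect the facts needed about a rod of unit radius.

Let $n$ be large, and let $T$ now be the set of points within distance $1$ of the segment from $0$ to $ne_1$. Let $h$ be its equilibrium potential. Thus $h$ is continuous and superharmonic, equals $1$ on $T$, is harmonic off $T$, and vanishes at infinity. The measure $\mu=-\Delta h$ is carried by the boundary of $T$. Put $\varepsilon_n=(\log n)^{-1/2}$.

**LEMMA 6.** *There is an absolute constant $A$ such that, for all large $n$:*

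(i) *$h(y)/h(x)\le\min(s,\ 1+C\varepsilon_ns^2)$ for all $x,y$, where $s=1+|x-y|$; in particular $\log h$ has Lipschitz constant at most $1$;*

(ii) *$h$ is nondecreasing in $x_1$ for $x_1\le n/2$;*

(iii) *$\mu(B_A)\ge c\varepsilon_n$ and $\int_{B_A}\partial_1h\ge c\varepsilon_n$.*

**PROOF.** (i) Let $t$ be a point of the segment. In one of the two directions, the segment extends at least $n/2$ beyond $t$. Place the points of Lemma 4 in that direction, with origin $t$ and $N=\lfloor n/2\rfloor$. The minimum principle gives $h(t+x)\ge V(x)/(\Lambda+C)\ge1-C\varepsilon_n(1+|x|)$. It also gives $h(t+x)\ge\kappa(x)$.

Fix a vector $z$ and let $s=1+|z|$. These two bounds show that

$$h(x+z)\ge\max(1/s,\ 1-C_1\varepsilon_ns)\,h(x)$$

for $x\in T$, and hence for all $x$ by the minimum principle. If $C_1\varepsilon_ns\le\frac12$, the reciprocal of the maximum is at most $1+2C_1\varepsilon_ns$. Otherwise it is at most $s\le2C_1\varepsilon_ns^2$.

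(ii) Let $x'$ be the reflection of $x$ in the plane $x_1=a$, where $a\le n/2$. If $x\in T$ and $x_1<a$, then $x'\in T$. So $h(x')-h(x)$ is superharmonic on $\{x_1<a\}\setminus T$, and vanishes on the boundary of this set and at infinity. It is therefore nonnegative.

(iii) Take $y_j=je_1$ and $N=\lceil2n\rceil$ in Lemma 4. Then $V\ge\Lambda-C$ on $T$, so $h\le V/(\Lambda-C)$ everywhere. If $x_1\le0$ and $|x|\ge A_0$, where $2\le A_0\le N$, then $|x-y_j|\ge\max(A_0,j)$. Hence $V(x)\le\Lambda-2\sqrt{\log A_0}+C$. Fixing $A_0$ large, we obtain $h\le1-1/\Lambda$ at all such points.

The mean of $h$ over the sphere $|x|=A_0$ is thus at most $1-1/(2\Lambda)$, while $h(0)=1$. Since $\mu$ is carried by $|y|\ge1$, Newton's formula for spherical means gives

$$\frac1{2\Lambda}\le\frac1{4\pi}\int\Big(\frac1{|y|}-\frac1{A_0}\Big)_+d\mu(y)\le\frac{\mu(B_{A_0})}{4\pi}.$$

Moreover, on each line parallel to the axis and within distance $1$ of it, $h$ rises by at least $1/\Lambda$ between $x_1=-A_0$ and $x_1=0$. With (ii), this proves (iii) for $A=A_0+1$. ∎

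For large $d$ put

$$\varepsilon=(\log d)^{-1/2},\qquad K^2=\tfrac1{10}\log\log d,\qquad n=4Kd,$$

and let

$$w(x)=h(Kx)+\kappa(x/d-4e_1).$$

Then $0<w\le2$, $|\nabla w|\le Kw$, and $\nu=-\Delta w$ is a finite positive measure. Lemma 6 and direct differentiation of the second term give

$$
(12)\qquad|w(y)/w(x)-1|\le CK^2\varepsilon(1+|x-y|)^2,
$$

$$
(13)\qquad\partial_1w\ge c/d\ \text{ a.e. on }B_{2d},\qquad\nu(B_{A/K})\ge\frac{c\varepsilon}K,\qquad\int_{B_{A/K}}\partial_1w\ge\frac{c\varepsilon}{K^2}.
$$

We cannot simply take $v=w$ in Lemma 1. The convolution with $\phi_2$, followed by the expectation over $X$, would blur the rod to unit thickness. We therefore undo both convolutions up to frequency $K$.

Fix an even Schwartz probability density $\omega$ which is positive on $B_A$ and whose Fourier transform is supported in $B_1$. (Square a real even Schwartz function with compactly supported transform and nonzero value at $0$, then dilate and normalize.) Put $\omega_K(x)=K^3\omega(Kx)$. Let $\zeta_K$ have Fourier transform $e^{3|\xi|^2/2}\hat\omega(\xi/K)$, so that $\phi_3*\zeta_K=\omega_K$. Let $\tau$ be the probability density proportional to $(1+|x|^2)^{-3}$, and define

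$$\zeta=\tfrac12(\zeta_K+\tau),\qquad\eta=\phi_2*\zeta,\qquad\rho=\phi*\eta=\tfrac12(\omega_K+\phi_3*\tau).$$

All three have integral $1$. The derivatives of $\hat\zeta_K$ of order at most six have $L^1$ norm $O(e^{2K^2})$, so $|\zeta_K|\le Ce^{2K^2}\tau$. Also $\phi_2*\tau$ and $\phi_3*\tau$ are comparable to $\tau$. Hence

$$
(14)\qquad|\zeta|,\ |\eta|\le Ce^{2K^2}\tau,\qquad c\,\tau(x)\le\rho(x)\le C|x|^{-6},\qquad\rho\ge cK^3\ \text{ on }B_{A/K}.
$$

Take $v=\zeta*w$, so that $u=\eta*w$, and put $\beta=K^2e^{2K^2}\varepsilon$. By (12) and (14), both $v/w$ and $u/w$ are $1+O(\beta)$ uniformly. Our choice of $K$ makes

$$\beta e^{2K^2}=K^2(\log d)^{-1/10}\to0.$$

So $v>0$ for large $d$. Also $|\nabla v|\le K|\zeta|*w\le C_dv$, where $C_d$ depends on $d$, and Lemma 1 applies. The resulting estimator is admissible by (A), since $m=u^2\le C_d(1+|x|)^{-2}$.

To find its risk and bias, put

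$$H(\theta,y)=\int\frac{\phi(\theta-x)\,\eta(x-y)}{u(x)}\,dx.$$

By (5) and Fubini's theorem,

$$
(15)\qquad3-R(\theta)=4\int H(\theta,y)\,d\nu(y),\qquad b_1(\theta)=2\int H(\theta,y)\,\partial_1w(y)\,dy.
$$

Although $\eta$ need not be positive, $H$ is. Indeed, $|w(\theta)/u(x)-1|\le C\beta(1+|x-\theta|)^2$ and $\tau(x-y)\le C\tau(\theta-y)(1+|x-\theta|)^6$. Therefore

$$|w(\theta)H(\theta,y)-\rho(\theta-y)|\le C\beta e^{2K^2}\tau(\theta-y).$$

For large $d$ it follows from (14) that, for all $\theta$ and $y$,

$$
(16)\qquad\tfrac12\rho(\theta-y)\le w(\theta)H(\theta,y)\le2\rho(\theta-y).
$$

By (15) and (16) the estimator is minimax. Using (13) and (14) as well,

$$3-R(0)\ge cK^3\nu(B_{A/K})\ge cK^2\varepsilon.$$

For $|\theta|\le d$, split the second integral in (15) at $|y|=2d$. On the outer part use $|\nabla w|\le2K$ and $\rho(x)\le C|x|^{-6}$. This gives

$$w(\theta)\,b_1(\theta)\ge\int_{B_{2d}}\rho(\theta-y)\,\partial_1w(y)\,dy-CKd^{-3}.$$

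By (13) the integral is at least $c/d$, so $b_1>0$ throughout $B_d$. At $\theta=0$ the part of the integral over $B_{A/K}$ is at least $cK\varepsilon$, so $b_1(0)\ge cK\varepsilon$. We have proved the following.

**THEOREM 5.** *Let $p=3$. For every sufficiently large $d$ there is an admissible minimax estimator which is biased at every point of $B_d$ and satisfies*

$$|b(0)|^2\ge c\,\frac{\log\log d}{\log d},\qquad3-R(0)\ge c\,\frac{\log\log d}{\sqrt{\log d}},$$

*where $c>0$ is an absolute constant.*

## 6. Remarks

In three dimensions, neither minimaxity nor admissibility alone forces a point of unbiasedness. Let $g$ be a smooth function on the unit sphere, not identically zero, with $0\le g\le2$ and $g=0$ where $x_1\ge0$. The estimator $x-g(x/|x|)\,x/|x|^2$ has risk $3+E_\theta\{(g^2-2g)/|X|^2\}\le3$, yet $b_1>0$ everywhere. On the other hand, Lemma 1 with $v(x_1,z)=(2+\tanh x_1)e^{-|z|}$ gives an estimator which is admissible by (A) and has $b_1>0$ everywhere.

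Section 4 used the absence of zeros only to obtain (10). This shows in what sense the bias points at something. Since $L$ increases along solutions of $\dot\theta=b(\theta)$, an unbounded forward trajectory would supply the points (10) for every $d$. The bias would then vanish at its starting point, which is impossible. So for a generalized Bayes minimax estimator in three dimensions, every such trajectory is bounded and approaches the set where the estimator is unbiased.

The inequality $U\ge c\kappa$ of Section 3 gives $m\ge c\kappa^2$, which is not integrable for $p=3,4$. This recovers the nonexistence of proper Bayes minimax estimators in those dimensions. That result is due to Strawderman in the symmetric case, and its general form is attributed in [11] to Brown.

We have not determined the best constants in (1), and we have not treated the case of unknown variance.
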